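# A short proof of the consistency of the logistic classifier in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kazakeviciute and Olivo proved that the logistic classifier in a separable Hilbert space is consistent when it is fitted on subspaces of dimension $k_n\to\infty$ with $k_n/n\to0$. They assumed full rank, a fourth moment, uniform integrability and a lower bound on an eigenvalue. We give a short, self-contained proof of their theorem. It needs only full rank and a first moment, and it yields an explicit risk bound. In particular, the eigenvalue condition can be removed, as their simulations suggested.

**Keywords and phrases:** Classification, consistency, functional data analysis, likelihood ratio, logistic classifier.

## 1. Introduction

A common way to classify functional data is to project the observations onto a finite-dimensional subspace and fit a logistic regression there. The dimension $k_n$ must grow with the sample size $n$ if the approximation error is to vanish. The question is how fast it may grow, and under which assumptions on the data.

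Kazakeviciute & Olivo (2018) proved consistency when $k_n\to\infty$, $k_n/n\to0$ and $n\tau_{k_n}^4\to\infty$, under three assumptions on the covariate. Here $\tau_k$ is the smallest eigenvalue of the second moment form on the $k$th subspace. Their proof locates the estimated parameter with the inverse function theorem and Brouwer's fixed point theorem. It controls the curvature of the expected loss by weak convergence arguments, and then estimates three terms of a Taylor expansion. It also relies on a separate result on point separation (Kazakeviciute & Olivo (2017)).

In this work we do not locate the parameter, since the theorem concerns only the fitted probabilities. We show that *every* parameter in the subspace whose likelihood is at least that of the projected true parameter gives nearly correct probabilities. This also settles existence and uniqueness of the estimate. Far out in the subspace the fitted probabilities approach 0 or 1, so they cannot be nearly correct, and the set of such parameters must be bounded. The argument uses no gradients, Hessians or eigenvalues.

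The tools are classical, and we prove each in the form we need. Bounding the error of a maximum likelihood estimate through the square root of the likelihood ratio is the method of van de Geer (1993). Symmetrization followed by counting is due to Vapnik & Chervonenkis (1971). The count is the hyperplane recursion of Schläfli (see Cover (1965)), and the bound on a finite maximum is the usual exponential one (see Massart (2000)). Integration over level sets is used for empirical processes by Baraud (2016). Our contribution is to combine these tools so that one inequality gives existence, uniqueness and consistency together.

Apart from the theorem being reproved, the closest result we know is Theorem 3.1 of Boente & Valdora (2023). It gives consistency of fitted probabilities when $k_n\to\infty$ and $k_n/n\to0$, with a bound similar in form to ours. However, it concerns robust estimates with a bounded loss, which excludes maximum likelihood. Baraud & Chen (2020) allow arbitrary covariates but replace maximum likelihood by $\rho$-estimation. Chardon, Lerasle & Mourtada (2024) obtain sharp bounds for maximum likelihood itself, under tail and margin conditions that are not assumed here.

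Section 2 states the results, Section 3 gives two examples, and Section 4 discusses the scope of the argument. The proofs are in Section 5.

## 2. Consistency

Let $E$ be a separable real Hilbert space. For $\theta,x\in E$ and $y\in\{-1,1\}$ put

$$q_\theta(x,y)=\frac1{1+\mathrm e^{-y\langle\theta,x\rangle}},\qquad p_\theta(x)=q_\theta(x,1).$$

Let $X$ be a random element of $E$ with distribution $\mu$, and let $\mathsf P(Y=y\mid X)=q_{\theta_0}(X,y)$ for an unknown $\theta_0\in E$. The sample $Z_i=(X_i,Y_i)$, $1\le i\le n$, consists of independent copies of $(X,Y)$ and is independent of $(X,Y)$. Define

$$M_n(\theta)=-\frac1n\sum_{i=1}^n\log q_\theta(Z_i)=\frac1n\sum_{i=1}^n\ell(Y_i\langle\theta,X_i\rangle),\qquad \ell(t)=\log(1+\mathrm e^{-t}).$$

The function $\ell$ is strictly convex and 1-Lipschitz.

Fix subspaces $E_1\subset E_2\subset\cdots$ with $\dim E_k=k$ and with dense union. Let $\theta_0^{(k)}$ be the orthogonal projection of $\theta_0$ onto $E_k$, so that $\theta_0^{(k)}\to\theta_0$. Let $\hat\theta_{kn}$ be the minimizer of $M_n$ on $E_k$. As in Kazakeviciute & Olivo (2018), we set $\hat\theta_{kn}=0$ if there is no minimizer or more than one. Given a sequence $(k_n)$, the *logistic estimate* is $\hat p=p_{\hat\theta_{k_nn}}$. It is called *consistent* if

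$$\mathsf E|\hat p(X)-p_{\theta_0}(X)|\to0,\qquad n\to\infty.$$

We make two assumptions:

**(FR)** $\mathsf P(\langle\theta,X\rangle=0)=0$ for every $\theta\ne0$.

**(M1)** $\mathsf E\|X\|<\infty$.

For $1\le k<n$ write

$$b=\mathsf E\min\big(p_{\theta_0}(X),1-p_{\theta_0}(X)\big),\qquad \lambda_{kn}=\Big(\frac{k+1}{n}\log\frac{\mathrm en}{k+1}\Big)^{1/2}.$$

The number $b$ is the Bayes risk. Since $0<p_{\theta_0}<1$, we have $0<b\le1/2$.

**Theorem 1.** *Let (FR) and (M1) hold. Then, for $1\le k<n$,*

$$\mathsf E\big|p_{\hat\theta_{kn}}(X)-p_{\theta_0}(X)\big|\le\frac1b\Big(\|\theta_0-\theta_0^{(k)}\|\,\mathsf E\|X\|+8\lambda_{kn}\Big)^{1/2}.\tag{1}$$

*In particular, the logistic estimate is consistent whenever $k_n\to\infty$ and $k_n/n\to0$.*

Theorem 1 of Kazakeviciute & Olivo (2018) asserts consistency of the same estimate under (FR), $k_n\to\infty$, $k_n/n\to0$ and three further conditions:

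- (M): $\mathsf E\|X\|^4<\infty$;
- (UI): the variables $\langle\theta,X\rangle^2/\mathsf E\langle\theta,X\rangle^2$, $\|\theta\|=1$, are uniformly integrable;
- $n\tau_{k_n}^4\to\infty$, where $\tau_k=\min\{\mathsf E\langle\theta,X\rangle^2:\theta\in E_k,\ \|\theta\|=1\}$.

Since (M) implies (M1), their theorem is a special case of ours.

In the model with an intercept, $\langle\theta,x\rangle$ is replaced by $\alpha+\langle\theta,x\rangle$, and the minimum is taken over $(\alpha,\theta)\in\mathbb R\times E_k$. The rank assumption becomes

**(FR′)** $\mathsf P(\langle\theta,X\rangle=\alpha)=0$ for every $\theta\ne0$ and $\alpha\in\mathbb R$.

The next result contains their Theorem 2, and it does not require $\mathsf EX=0$.

**Theorem 2.** *Let (FR′) and (M1) hold. If $k_n\to\infty$ and $k_n/n\to0$, then the logistic estimate in the model with an intercept is consistent.*

## 3. Examples

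In both examples $E$ is the space of square-summable sequences, and $E_k$ is spanned by the first $k$ coordinate vectors.

**Example 1.** The simulations of Kazakeviciute & Olivo (2018) use independent centred normal coordinates with variances $1.1^{-j}$, and $k_n=\lceil c\log n\rceil$. For $c=6$ one has $n\tau_{k_n}^4\to0$, so their theorem does not apply, although the observed error decreases. Theorem 1 gives consistency for every $c>0$, and even for $k_n=\lceil n/\log n\rceil$.

**Example 2.** Let $X=(2^{-j}\xi_j)_{j\ge1}$, where the $\xi_j$ are independent Student variables with two degrees of freedom. Then $\mathsf E\|X\|\le\mathsf E|\xi_1|<\infty$. Assumption (FR) holds because the coordinates are independent and have no atoms. Thus Theorem 1 applies, although every coordinate has infinite variance.

## 4. Discussion

The loss $-\log q_\theta$ is unbounded in $\theta$, which is the usual reason for localizing the estimate first. The root likelihood ratio $\sqrt{q_\theta/q_{\theta_0}}$ avoids this step. For every $\theta$ it is at most $q_{\theta_0}^{-1/2}$, whose second moment equals 2 whatever the distribution of $X$.

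Each assumption is then used once. Assumption (M1) bounds the cost of replacing $\theta_0$ by its projection, and (FR) handles samples for which there is no unique minimizer.

We do not claim that the rate in (1) is optimal. Also, the original proof shows along the way that $\hat\theta_{k_nn}$ is close in norm to the minimizer of the expected loss on $E_{k_n}$. That statement is not part of the consistency theorem, and we neither use nor prove it.

## 5. Proofs

Fix $1\le k<n$ and write $\lambda=\lambda_{kn}$. For a function $f$ on $E\times\{-1,1\}$, let $Pf=\mathsf Ef(X,Y)$ and $P_nf=n^{-1}\sum_if(Z_i)$. Put

$$f_\theta=\sqrt{q_\theta/q_{\theta_0}},\qquad \Delta=\sup_{\theta\in E_k}(P_nf_\theta-Pf_\theta),\qquad d(\theta)=\int|p_\theta-p_{\theta_0}|\,\mathrm d\mu .$$

The left-hand side of (1) equals $\mathsf E\,d(\hat\theta_{kn})$. All suprema over $\theta$ below are suprema of continuous functions on $E_k$, so they are measurable.

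### 5.1. A fact from combinatorics

**Proposition 1.** *Let $g_1,\dots,g_n$ be real affine functions on an $m$-dimensional affine space $V$, and let $0<r\le1$. Then there are at most $(1+r)^nr^{-m}$ distinct sets of the form $A(v)=\{i:g_i(v)>0\}$, $v\in V$.*

*Proof.* We use induction on $n$, for all $m\ge0$ at once. The case $n=0$ is trivial. For $n\ge1$, the induction hypothesis gives at most $(1+r)^{n-1}r^{-m}$ sets $B=A(v)\setminus\{n\}$. If $g_n$ is constant, this finishes the proof.

Otherwise $H=\{g_n=0\}$ has dimension $m-1$. A set $B$ must be counted twice only if $B=A(v)$ and $B\cup\{n\}=A(v')$ for some $v,v'$. In that case the segment $[v,v']$ meets $H$, and $A(\cdot)\setminus\{n\}=B$ on the whole segment. The induction hypothesis on $H$ shows that there are at most $(1+r)^{n-1}r^{-(m-1)}$ such sets. The two bounds add up to $(1+r)^nr^{-m}$. □

### 5.2. The function $f_\theta$

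**Proposition 2.** $\mathsf E\Delta\le4\lambda$.

*Proof.* Let $w=q_{\theta_0}^{-1/2}$. Then $0<f_\theta=w\sqrt{q_\theta}\le w$ and

$$Pw^2=\mathsf E\sum_{y=\pm1}\frac{q_{\theta_0}(X,y)}{q_{\theta_0}(X,y)}=2.\tag{2}$$

*Step 1: symmetrization.* Let $(Z_i')$ be an independent copy of the sample, and let $(\varepsilon_i)$ be independent uniform signs, independent of both samples. Then

$$\begin{aligned}n\,\mathsf E\Delta&\le\mathsf E\sup_\theta\sum_i\big(f_\theta(Z_i)-f_\theta(Z_i')\big)\\&=\mathsf E\sup_\theta\sum_i\varepsilon_i\big(f_\theta(Z_i)-f_\theta(Z_i')\big)\le2\,\mathsf E\sup_\theta\sum_i\varepsilon_if_\theta(Z_i).\end{aligned}$$

The first inequality is Jensen's. The equality holds because exchanging $Z_i$ and $Z_i'$ does not change the joint distribution.

*Step 2: reduction to finitely many sets.* Fix the sample. Let $\mathcal A$ be the family of sets $\{i:Y_i\langle\theta,X_i\rangle-t>0\}$ with $(\theta,t)\in E_k\times\mathbb R$. Proposition 1, with $m=k+1$ and $r=m/n$, gives

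$$|\mathcal A|\le(\mathrm en/m)^m=\mathrm e^{n\lambda^2}.$$

For $\theta\in E_k$ and $0<s<1$, the set $A_s=\{i:\sqrt{q_\theta(Z_i)}>s\}$ belongs to $\mathcal A$: take $t=\log(s^2/(1-s^2))$. Since $\sqrt{q_\theta(Z_i)}=\int_0^11_{\{i\in A_s\}}\,\mathrm ds$, we get

$$\sum_i\varepsilon_if_\theta(Z_i)=\int_0^1\sum_{i\in A_s}\varepsilon_iw(Z_i)\,\mathrm ds\le T,\qquad\text{where } T=\max_{A\in\mathcal A}\sum_{i\in A}\varepsilon_iw(Z_i).$$

By Step 1, $n\,\mathsf E\Delta\le2\,\mathsf ET$.

*Step 3: the finite maximum.* Let $\mathsf E_\varepsilon$ denote expectation over the signs. Jensen's inequality and $\cosh u\le\mathrm e^{u^2/2}$ give

$$\mathrm e^{\lambda\mathsf E_\varepsilon T}\le\mathsf E_\varepsilon\mathrm e^{\lambda T}\le\sum_{A\in\mathcal A}\prod_{i\in A}\cosh\big(\lambda w(Z_i)\big)\le\exp\Big(n\lambda^2+\frac{\lambda^2}2\sum_{i=1}^nw(Z_i)^2\Big).$$

Take logarithms and then expectations. By (2), $\mathsf ET\le2n\lambda$, so $\mathsf E\Delta\le4\lambda$. □

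### 5.3. The function $M_n(\theta)$

**Proposition 3.** *For every sample and every $\theta\in E_k$,*

$$d(\theta)^2\le M_n(\theta)-M_n(\theta_0)+2\Delta.$$

*Proof.* Write $p=p_\theta(X)$, $p_0=p_{\theta_0}(X)$ and

$$\rho=\mathsf E\big(f_\theta(X,Y)\mid X\big)=\sqrt p\,\sqrt{p_0}+\sqrt{1-p_0}\,\sqrt{1-p}.$$

By the Cauchy–Schwarz inequality,

$$\rho^2\le(p+1-p_0)(p_0+1-p)=1-(p-p_0)^2 .$$

Hence $(p-p_0)^2\le1-\rho^2\le2(1-\rho)$, and so

$$d(\theta)^2\le\mathsf E(p-p_0)^2\le2(1-Pf_\theta)\le2P_n(1-f_\theta)+2\Delta.$$

Finally, $1-u\le-\log u$ gives $2P_n(1-f_\theta)\le-2P_n\log f_\theta=M_n(\theta)-M_n(\theta_0)$. □

### 5.4. Proof of Theorem 1

Fix the sample and put

$$S=\big\{\theta\in E_k:M_n(\theta)\le M_n(\theta_0^{(k)})\big\},\qquad R=\|\theta_0-\theta_0^{(k)}\|\,\frac1n\sum_{i=1}^n\|X_i\|+2\Delta.$$

The set $S$ is closed and contains $\theta_0^{(k)}$. Since $\ell$ is 1-Lipschitz, Proposition 3 gives

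$$d(\theta)^2\le R\qquad\text{for all }\theta\in S.\tag{3}$$

In particular $R\ge0$. We claim that $d(\hat\theta_{kn})\le\sqrt R/b$.

*Case 1: $S$ is bounded.* Then $S$ is compact, so $M_n$ attains its minimum over $E_k$, and every minimizer lies in $S$. Suppose that $\theta\neq\theta'$ are both minimizers. Then $\langle\theta-\theta',X_i\rangle=0$ for all $i$, since otherwise strict convexity of $\ell$ would give a smaller value at their midpoint. So the whole line through $\theta$ and $\theta'$ lies in $S$, which contradicts boundedness. Thus the minimizer is unique and $\hat\theta_{kn}\in S$. By (3), $d(\hat\theta_{kn})\le\sqrt R\le\sqrt R/b$.

*Case 2: $S$ is unbounded.* Choose $\theta_j\in S$ with $\|\theta_j\|\to\infty$ and $\theta_j/\|\theta_j\|\to a$, where $\|a\|=1$. By (FR), $\langle a,x\rangle\ne0$ for $\mu$-almost every $x$. For each such $x$ we have $p_{\theta_j}(x)\to1_{\{\langle a,x\rangle>0\}}$. By (3) and dominated convergence,

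$$\sqrt R\ge\lim_{j\to\infty}d(\theta_j)=\int\big|1_{\{\langle a,x\rangle>0\}}-p_{\theta_0}(x)\big|\,\mu(\mathrm dx)\ge b.$$

Therefore $d(\hat\theta_{kn})\le1\le\sqrt R/b$, whatever the value of $\hat\theta_{kn}$.

The claim holds for every sample. Jensen's inequality and Proposition 2 now give

$$\mathsf E\,d(\hat\theta_{kn})\le\frac{\sqrt{\mathsf ER}}b\le\frac1b\Big(\|\theta_0-\theta_0^{(k)}\|\,\mathsf E\|X\|+8\lambda\Big)^{1/2},$$

which is (1). If $k_n\to\infty$ and $k_n/n\to0$, then $\theta_0^{(k_n)}\to\theta_0$ and $\lambda_{k_nn}\to0$, so the estimate is consistent. □

### 5.5. Proof of Theorem 2

Apply Theorem 1 to the covariate $(1,X)$ in the Hilbert space $\mathbb R\times E$, with the $(k+1)$-dimensional subspaces $\mathbb R\times E_k$, $k\ge0$, where $E_0=\{0\}$. This covariate satisfies (M1). It also satisfies (FR): for $(\alpha,\theta)\ne0$, the event $\alpha+\langle\theta,X\rangle=0$ is null by (FR′) if $\theta\ne0$, and is empty if $\theta=0$. □
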